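# Sharp van der Waerden and Bregman–Minc Inequalities for the Expected Log-Determinant of Complex Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be an $n\times n$ matrix of independent, centered, circularly symmetric complex Gaussian entries with variances $a_{ij}$. The mean of $|\det X|^2$ is the permanent of $A=(a_{ij})$. We prove counterparts of the classical permanent inequalities for $\mathbb E\log|\det X|^2$. Its minimum over doubly stochastic $A$ is $-n(\gamma+\log2)+O(\sqrt n)$, where $\gamma$ is Euler's constant. This rate is attained by a cycle and not by the constant matrix. For a zero-one matrix with row sums $d_i$, the expectation is at most $\sum_i(\Psi(d_i+1)-1)$, where $\Psi$ is the digamma function, and this bound is sharp. For every $A$, we give a sharp lower bound built from expected logarithms of central quadratic forms. It implies that independent complex angular central Gaussian vectors $u_1,\dots,u_n$ with commuting scatter matrices and $\sum_i\mathbb Eu_iu_i^*=I$ satisfy $\mathbb E\log|\det(u_1,\dots,u_n)|^2\ge1-n$, with equality only for uniform vectors.

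**Keywords:** expected logarithm; random determinant; van der Waerden inequality; Bregman–Minc inequality; angular central Gaussian; Kullback–Leibler divergence

## 1. Introduction

Entropies and Kullback–Leibler (KL) divergences often reduce to the expected logarithm of a polynomial in Gaussian variables. Habib Zadeh and Hosseini [1] studied central quadratic forms (CQFs), which govern the KL-divergence of *angular central Gaussian* (ACG) distributions. They expressed the expected logarithm as a one-dimensional integral and enclosed it between two bounds that are exact for equal weights.

A CQF is the squared length of one Gaussian vector. This paper concerns the squared volume spanned by several. Throughout, $X$ is an $n\times n$ matrix of independent, centered, circularly symmetric complex Gaussian entries with $\mathbb E|X_{ij}|^2=a_{ij}\ge0$, and

$$F(A)=\mathbb E\log|\det X|^2\in[-\infty,\infty).$$

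This quantity gives the constant term in the ergodic mutual information of a Rayleigh multi-antenna channel at high signal-to-noise ratio [2]. It is also the logarithmic mean of Barvinok's complex estimator of the permanent $\operatorname{per}A=\mathbb E|\det X|^2$ [3].

The permanent has a well-developed extremal theory. Egorychev [4] and Falikman [5] proved van der Waerden's conjecture that the constant matrix minimizes it among doubly stochastic matrices. Schrijver [6] gave a lower bound for regular bipartite graphs, and Bregman [7] proved Minc's upper bound for zero-one matrices. These results transfer to $F$ through Barvinok's inequalities [3]

$$\log\operatorname{per}A-n\gamma\le F(A)\le\log\operatorname{per}A,\tag{1}$$

but the transfer leaves a gap proportional to $n$.

Finer estimates have been obtained under further assumptions. For real matrices, Friedland, Rider and Zeitouni [8] and Costello and Vu [9] treat variances bounded above and below, and Rudelson and Zeitouni [10] assume an expansion property. Hachem, Loubaton and Najim [11] study the regularized log-determinant as $n\to\infty$. Han and Song [12] prove the circular law for doubly stochastic profiles whose largest entry tends to zero. We are not aware of earlier counterparts of [4–7] for $F$ with optimal constants.

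### 1.1. Contributions

For the complex Gaussian model above, we prove the following.

- A van der Waerden inequality, $F(A)\ge-n\gamma-(n-1)\log2$ for doubly stochastic $A$. The coefficient of $n$ is optimal (Theorem 1).
- Lower and upper bounds for every $A$ in terms of one-dimensional integrals. Both are exact for positive $A$ of rank one (Theorem 2). They contain a sharp Bregman–Minc inequality and a Schrijver-type inequality (Corollary 1).
- An inequality between the expected log-volume and the KL-divergences of complex ACG vectors with commuting scatter matrices. It identifies the uniform distribution as the unique minimizer in isotropic position (Theorem 3).

The proofs pass through a random assignment problem and use several existing ideas. Mixed integrals are due to Philippon and Sombra [13], and their relation to averages of logarithms on toric varieties is developed in [14]. Spanning trees in rectangular assignment problems are studied in [15], and a matrix-tree density for dual variables appears in [16]. The equality case follows Egorychev's strategy [4]. The new steps are a two-dimensional conditioning argument in Theorem 1 and the deconvolution in Lemma 2, which gives both bounds of Theorem 2.

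### 1.2. Outline

Section 2 begins with a representation of $F$ and derives the bounds from it. Section 3 treats ACG distributions. Section 4 compares the bounds with (1), and Section 5 concludes. The longer proofs are in the appendices.

## 2. Bounding the Expected Log-Determinant

The letters $T,T_j,T_j',T_{ij}$ denote independent standard exponential variables, and $U_j$ are independent uniform variables on $(0,1)$. We write $J$ for the all-ones matrix, $a_i$ for row $i$ of $A$, and $a_i\delta$ for the vector $(a_{ij}\delta_j)_j$. Recall that $\mathbb E\log T=-\gamma$ and $\Psi(2)=1-\gamma$. We often use the classical Gumbel-max identity (see, e.g., [17]):

$$\max_j\log(b_j/T_j)\overset{d}{=}\log\sum_jb_j-\log T.\tag{2}$$

Multiplying a row or column of $A$ by $c>0$ adds $\log c$ to $F$. Gram–Schmidt orthogonalization gives

$$F(J)=\sum_{k=1}^n\Psi(k)=n\Psi(n)-n+1=n\Psi(n+1)-n.\tag{3}$$

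Let $v$ be the vector of cofactors of the last row of $X$. Conditioning on the other rows gives

$$F(A)=\mathbb E\log\sum_ja_{nj}|v_j|^2-\gamma.\tag{4}$$

The same holds for any row, so $F$ is nondecreasing in each entry. With Fatou's lemma, this gives $F(A+\eta J)\downarrow F(A)$ as $\eta\downarrow0$. The bounds in Theorems 1 and 2 behave in the same way, being infima of functions with this property. It therefore suffices to prove them for positive $A$. In that case all logarithms below are integrable, by comparison with (3). The inequalities are immediate for $n=1$, and we assume $n\ge2$.

For positive $A$, define

$$w_{ij}=\log(a_{ij}/T_{ij}),\qquad W=\max_\pi\sum_iw_{i\pi(i)},$$

where $\pi$ ranges over permutations. Let $W_j$ be the corresponding maximum after row $n$ and column $j$ are deleted, and put $t_j=W_j-W_n$.

**Lemma 1.** *Let $A$ be positive. Then $(t_j)_{j<n}$ has a density and has the same distribution as $(\log|v_j/v_n|^2)_{j<n}$. Moreover,*

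$$F(A)=\mathbb EW-2n\gamma,\tag{5}$$

$$F(A)=\mathbb E\Big[\sum_i\log\sum_ja_{ij}e^{t_j}-\sum_jt_j\Big]-n\gamma-(n-1).\tag{6}$$

This lemma is proved in Appendix A.

### 2.1. Scaling Bounds

The capacity of $A$, which can be computed by matrix scaling [18], is

$$\operatorname{cap}A=\inf_{\delta>0}\frac{\prod_i\sum_ja_{ij}\delta_j}{\prod_j\delta_j}.$$

It equals one for doubly stochastic $A$. The van der Waerden theorem says that $\operatorname{per}A$ lies between $(n!/n^n)\operatorname{cap}A$ and $\operatorname{cap}A$. For $\exp(F(A)+n\gamma)$, the optimal exponential factor is $2^{-n}$ instead of $e^{-n}$.

**Theorem 1.** *For every nonnegative $A$,*

$$\log\operatorname{cap}A-(n-1)\log2\le F(A)+n\gamma\le\log\operatorname{cap}A.\tag{7}$$

*The upper bound is attained at $A=I$. If $m_n$ is the infimum of $F$ over doubly stochastic $n\times n$ matrices, then*

$$\log2\le m_n+n(\gamma+\log2)\le\pi\sqrt{n/12}.\tag{8}$$

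**Proof.** A positive matrix becomes doubly stochastic after its rows and columns are scaled [19]. All terms of (7) change by the same amount under this scaling, so let $A$ be positive and doubly stochastic. Since $W\le\sum_i\max_jw_{ij}$, relations (2) and (5) give the upper bound.

For the lower bound, put

$$p_{ij}=\frac{a_{ij}|v_j|^2}{\sum_ka_{ik}|v_k|^2}.$$

Double stochasticity turns (6) into

$$F(A)+n\gamma+n-1=\sum_i\mathbb E\sum_ja_{ij}\log\frac{a_{ij}}{p_{ij}}.\tag{9}$$

The term $i=n$ is an expected KL-divergence, so it is nonnegative.

Fix $i<n$ and condition on the rows of $X$ other than $i$ and $n$. Their common kernel $V$ is two-dimensional and contains $v$. Give $V$ the Hermitian norm $\|z\|_i^2=\sum_ja_{ij}|z_j|^2$. For this norm, row $i$ is a standard Gaussian linear functional on $V$. Its kernel, which is spanned by $v$, is therefore a uniformly distributed line.

Let $\lambda_j$ be the squared norm of the functional $z\mapsto\sqrt{a_{ij}}z_j$ on $V$. Evaluation on an orthonormal basis shows that $\sum_j\lambda_j=2$. The squared modulus of a coordinate of a uniform unit vector in $\mathbb C^2$ is uniform on $(0,1)$. Hence $p_{ij}/\lambda_j$ is conditionally uniform, and the conditional mean of the $i$-th term of (9) is

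$$1+\sum_ja_{ij}\log\frac{a_{ij}}{\lambda_j}=1-\log2+\sum_ja_{ij}\log\frac{a_{ij}}{\lambda_j/2}\ge1-\log2.$$

Summing over $i<n$ proves (7) and the left side of (8).

For the right side, take $A=(I+C)/2$, where $C$ is the permutation matrix of an $n$-cycle. Then $\det X$ is a sum of two independent products with uniform phases. By Jensen's formula,

$$F(A)=-n\log2+\mathbb E\max(S,S'),$$

where $S$ and $S'$ are independent sums of $n$ independent copies of $\log T$. Each sum has mean $-n\gamma$ and variance $n\pi^2/6$. Thus $\mathbb E\max(S,S')=-n\gamma+\frac12\mathbb E|S-S'|\le-n\gamma+\pi\sqrt{n/12}$. □

By (3), $F(J/n)=-n+O(1)$, while $\gamma+\log2=1.270\ldots$. The constant matrix is therefore not the minimizer for large $n$.

### 2.2. Integral Bounds

For a nonnegative vector $b$, define

$$g_-(b)=\mathbb E\log\sum_jb_jT_j=\int_0^\infty\Big(e^{-s}-\prod_j(1+b_js)^{-1}\Big)\frac{ds}s,\tag{10}$$

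$$g_+(b)=\mathbb E\max_j\log\frac{b_j}{U_j}-\gamma=\int_0^\infty\Big(e^{-s}-\prod_j(1-b_js)_+\Big)\frac{ds}s.\tag{11}$$

The first function is the expected logarithm of a CQF in which each weight $b_j/2$ occurs twice, so the methods of [1] compute it. Its integral form follows from $\log x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$. The second integral follows by comparing the survival functions of $T$ and $\min_jU_j/b_j$. Put

$$\Lambda_\pm(A)=\inf_{\delta>0}\Big[\sum_ig_\pm(a_i\delta)-\sum_j\log\delta_j\Big].\tag{12}$$

Both objectives are convex in $\log\delta$.

**Theorem 2.** *For every nonnegative $A$,*

$$\Lambda_-(A)-n+1\le F(A)\le\Lambda_+(A)-n.\tag{13}$$

*Both bounds are equalities when $A$ is positive and has rank one. Among positive matrices, the lower bound is an equality only in that case.*

To prove this, we replace the weights in the last row by a deterministic vector $s$. The expected optimum is then

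$$\Phi(s)=\mathbb E\max_j(s_j+W_j).$$

The variables $W_j$ are dependent. Nevertheless, independent exponential noise can be removed from all coordinates of $\Phi$ at once without losing monotonicity.

**Lemma 2.** *Let $A$ be positive. There is a function $H:\mathbb R^n\to\mathbb R$, nondecreasing in each coordinate and satisfying $H(s+c\mathbf1)=H(s)+c$, such that*

$$\Phi(s)=\mathbb EH(s_1+\log T_1,\dots,s_n+\log T_n),\tag{14}$$

$$H(s)\ge\max_j(s_j+\mathbb EW_j+\gamma).\tag{15}$$

This lemma is proved in Appendix B.

**Proof of Theorem 2.** *Lower bound.* Let $\alpha$ be a positive vector. Combine (14) and (15), substitute $s_j=\log(\alpha_j/T_j')$, and average using (2). After subtracting $\mathbb EW_n+\gamma$, we obtain

$$\mathbb E\log\sum_j\alpha_je^{t_j}\ge g_-(\alpha\delta),\qquad\text{where }\delta_j=\exp(\mathbb Et_j+\gamma).\tag{16}$$

Apply this to each row in (6). Since $\mathbb Et_j=\log\delta_j-\gamma$,

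$$F(A)\ge\sum_ig_-(a_i\delta)-\sum_j\log\delta_j-n+1\ge\Lambda_-(A)-n+1.\tag{17}$$

*Upper bound.* Let $\pi$ be the optimal permutation. The two properties of $H$ make it Lipschitz, and its gradient is a probability vector almost everywhere. The differences $W_j-W_k$ have no atoms for $j\ne k$. Differentiating (14) therefore gives

$$\mathbb P\big(\pi(n)=j\mid(w_{nk})_k=s\big)=\partial_j\Phi(s)=\mathbb E\,\partial_jH(s_1+\log T_1,\dots,s_n+\log T_n).$$

Put $\zeta_j=w_{nj}+\log T_j$. For an arbitrary positive vector $\delta$, it follows that

$$\mathbb E\big[w_{n\pi(n)}+\log\delta_{\pi(n)}\big]=\mathbb E\sum_j(w_{nj}+\log\delta_j)\,\partial_jH(\zeta).\tag{18}$$

The ratios $U_j=T_{nj}/(T_{nj}+T_j)$ are independent and uniform, and they determine $\zeta$. They are independent of the sums $T_{nj}+T_j$, which have the gamma distribution of shape two. Hence

$$\mathbb E[w_{nj}\mid U_1,\dots,U_n]=\log(a_{nj}/U_j)-\Psi(2).$$

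Since $\nabla H(\zeta)$ is a probability vector, (18) is at most

$$\mathbb E\max_j\log(a_{nj}\delta_j/U_j)-\Psi(2)=g_+(a_n\delta)+2\gamma-1.$$

Any row can play the role of row $n$. Adding the $n$ resulting inequalities gives

$$\mathbb EW+\sum_j\log\delta_j\le\sum_ig_+(a_i\delta)+2n\gamma-n,$$

and the upper bound follows from (5).

*Equality.* A positive matrix of rank one scales to $J$. By symmetry and convexity, $\delta=\mathbf1$ is optimal for $J$. A vector with $d$ entries equal to one and the rest zero has

$$g_-=\Psi(d),\qquad g_+=\Psi(d+1).\tag{19}$$

Thus both bounds agree with (3). The converse is proved in Appendix C. □

**Corollary 1.** *If $A$ is a zero-one matrix with row sums $d_i\ge1$, then*

$$F(A)\le\sum_i\big(\Psi(d_i+1)-1\big),\tag{20}$$

*with equality for direct sums of square all-ones blocks. If all row and column sums equal $d$, then*

$$1\le F(A)-n\big(\Psi(d)-1\big)\le n/d.\tag{21}$$

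**Proof.** Take $\delta=\mathbf1$ in $\Lambda_+$ and use (19). The equality claim follows from (3). In the regular case, the derivative of $g_-(a_i\delta)$ with respect to $\log\delta_j$ at $\delta=\mathbf1$ is $a_{ij}/d$. This point is therefore stationary in (12), and $\Lambda_-(A)=n\Psi(d)$. □

### 2.3. Fast Bounds

For doubly stochastic matrices, the integrals can be replaced by the squared Frobenius norm $\|A\|_F^2=\sum_{ij}a_{ij}^2$.

**Corollary 2.** *If $A$ is doubly stochastic, then*

$$1-3\|A\|_F^2\le F(A)+n\le\|A\|_F^2.$$

**Proof.** Let $a$ be a probability vector. From $(1-x)_+\ge e^{-x}(1-x^2)_+$ for $x\ge0$, we get

$$\prod_j(1-a_js)_+\ge e^{-s}\Big(1-s^2\sum_ja_j^2\Big).$$

Thus $g_+(a)\le\sum_ja_j^2$, and $\delta=\mathbf1$ gives the upper bound.

For the lower bound, fix $\delta$ and let $b_i$ be $a_i\delta$ normalized to have sum one. The objective defining $\Lambda_-$ equals $\sum_i[g_-(b_i)+\mathrm{KL}(a_i\|b_i)]$. For a probability vector $b$, put $k=1/\sum_jb_j^2\ge1$. Theorem 2 of [1] gives $g_-(b)\ge\Psi(k)-\log k$, and hence

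$$g_-(b)\ge-\frac1{2k}-\frac1{12k^2}\ge-\frac7{12}\sum_jb_j^2.$$

For $x,y\in[0,1]$, apply the inequality $x\log(x/y)-x+y\ge\lambda x+y(1-e^\lambda)$ with $\lambda=-3y/2$. By concavity of $1-e^{-3y/2}$, its right side is at least

$$-\tfrac32xy+(1-e^{-3/2})y^2\ge-3x^2+\big(1-e^{-3/2}-\tfrac3{16}\big)y^2\ge-3x^2+\tfrac7{12}y^2.$$

Summing with $x=a_{ij}$ and $y=b_{ij}$ gives $\Lambda_-(A)\ge-3\|A\|_F^2$. □

The results also apply to a $k\times n$ matrix $Y$ with $k<n$. If $A$ is its variance profile with $n-k$ rows of ones appended, conditioning on $Y$ gives $\mathbb E\log\det(YY^*)=F(A)-\sum_{l=1}^{n-k}\Psi(l)$.

## 3. KL-Divergence and Volume for Complex ACG Distributions

### 3.1. Background

For a positive definite Hermitian matrix $\Sigma$, the complex ACG distribution $\mathcal{ACG}(\Sigma)$ is the law of $x/\|x\|$, where $x$ is a centered circularly symmetric Gaussian vector in $\mathbb C^n$ with covariance $\Sigma$ [20]. It is a real ACG distribution in dimension $2n$ whose eigenvalues occur in pairs. Theorem 4 of [1] therefore takes the form

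$$\frac1n\mathrm{KL}\big(\mathcal{ACG}(\Sigma)\,\|\,\mathcal{ACG}(B^{-1})\big)=\mathbb E\log(x^*Bx)-\Psi(n)-\frac1n\log\det(B\Sigma).\tag{22}$$

Let $P_0=\mathcal{ACG}(I)$ be the uniform distribution. For complex ACG distributions $P_1,\dots,P_n$, define

$$G=\frac1n\sum_{i=1}^n\mathrm{KL}(P_i\|P_0)-\inf_Q\frac1n\sum_{i=1}^n\mathrm{KL}(P_i\|Q),$$

where $Q$ ranges over complex ACG distributions. This is the gain from fitting one ACG distribution to the whole family. The isotropy condition below is the likelihood equation for this fit [21], evaluated at $P_0$.

### 3.2. A van der Waerden Theorem for ACG Distributions

**Theorem 3.** *Let $u_i\sim P_i=\mathcal{ACG}(\Sigma_i)$, $1\le i\le n$, be independent vectors in $\mathbb C^n$, and suppose that the matrices $\Sigma_i$ commute. Then*

$$1-n\le\mathbb E\log|\det(u_1,\dots,u_n)|^2+G\le0.\tag{23}$$

*If, in addition, $\sum_i\mathbb Eu_iu_i^*=I$, then*

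$$\mathbb E\log|\det(u_1,\dots,u_n)|^2\ge1-n,\tag{24}$$

*with equality if and only if every $u_i$ is uniform.*

**Proof.** After a unitary change of basis, $\Sigma_i=\operatorname{diag}(a_i)$ for a positive matrix $A$. Write $D$ for the left side of (24), so that $D=F(A)-\sum_ig_-(a_i)$. By (22),

$$G=\sup_{B\succ0}\Big[\log\det B-\sum_i\mathbb E\log(u_i^*Bu_i)\Big].$$

Hadamard's inequality gives $D+G\le0$. Restricting the supremum to diagonal $B$ gives $G\ge\sum_ig_-(a_i)-\Lambda_-(A)$. The lower bound in (23) now follows from Theorem 2.

The derivative of the objective defining $\Lambda_-$ with respect to $\log\delta_j$ at $\delta=\mathbf1$ is $\sum_i\mathbb E|u_{ij}|^2-1$. Under isotropy it vanishes. Thus $\Lambda_-(A)=\sum_ig_-(a_i)$, which proves (24).

Equality forces $a_{ij}=\alpha_i\beta_j$ by Theorem 2. Then both $\mathbf1$ and $(1/\beta_j)_j$ minimize the objective. It is strictly convex in $\log\delta$ modulo constants, so $\beta$ is constant and every $u_i$ is uniform. The converse follows from (3). □

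**Remark 1.** The uniform distribution is not the minimizer for real ACG vectors when $n$ is large. Uniform real vectors give $\sum_k[\Psi(k/2)-\Psi(n/2)]=-n+O(\log n)$. Now take $u_i=\cos\theta_i\,e_i+\sin\theta_i\,e_{i+1}$, with independent uniform angles and cyclic indices. The modulus of the determinant is at most $\prod_i|\cos\theta_i|+\prod_i|\sin\theta_i|$, so its expected log-square is at most $-n\log4+O(\sqrt n)$. Adding a small multiple of $I$ to the scatter matrices preserves isotropy by cyclic symmetry, and preserves this estimate by Fatou's lemma.

## 4. Comparison of the Bounds

Table 1 concerns zero-one matrices whose row and column sums all equal $d$. Its middle column combines (1) with the bounds of Schrijver and Bregman,

$$(d-1)^{d-1}/d^{d-2}\le(\operatorname{per}A)^{1/n}\le(d!)^{1/d}.$$

Its last column is (21), with the term $1/n$ omitted from the lower bound.

**Table 1.** Intervals containing $F(A)/n$ for every $d$-regular bipartite graph, with rounded endpoints.

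| $d$ | From permanent bounds | From Corollary 1 |
|---|---|---|
| 2 | [−0.577, 0.347] | [−0.577, −0.077] |
| 3 | [−0.290, 0.597] | [−0.077, 0.256] |
| 10 | [0.777, 1.510] | [1.252, 1.352] |
| 100 | [3.033, 3.637] | [3.600, 3.610] |

The first interval always has length greater than $\gamma$. The second has length $1/d$, and its upper endpoint is attained whenever $d$ divides $n$.

For doubly stochastic matrices, (1) and the van der Waerden theorem give the rate $-(1+\gamma)=-1.577\ldots$. Theorem 1 replaces it with the optimal rate $-1.270\ldots$. The order $\|A\|_F^2$ in Corollary 2 also cannot be improved. A direct sum of constant $d\times d$ doubly stochastic blocks has $\|A\|_F^2=n/d$ and $F(A)+n=n(\Psi(d+1)-\log d)$, which is asymptotic to $n/(2d)$ as $d\to\infty$.

## 5. Conclusions

For complex Gaussian matrices with independent entries, the expected log-determinant satisfies van der Waerden and Bregman–Minc inequalities with optimal constants. The extremal configuration depends on the normalization. A cycle is asymptotically extremal when the variances are doubly stochastic. The uniform distribution is exactly and uniquely extremal when the normalized rows are in isotropic position.

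Two questions remain open. We have not determined whether the cycle is an exact minimizer for each $n$, and we have not proved Theorem 3 for non-commuting scatter matrices.

## Appendix A. Proof of Lemma 1

Put $m=n-1$. For $t\in\mathbb R^n$ with $t_n=0$, write $\sigma_i=\sum_ka_{ik}e^{t_k}$ and $p_{ik}=a_{ik}e^{t_k}/\sigma_i$. Let $\iota$ range over the permutations of $\{1,\dots,m\}$. Let $\kappa$ range over the maps $\{1,\dots,m\}\to\{1,\dots,n\}$ under which every orbit reaches $n$, that is, over trees rooted at $n$. We show that both random vectors have the density

$$f(t)=\sum_{\iota,\kappa}\prod_{j=1}^mp_{\iota(j)j}\,p_{\iota(j)\kappa(j)}.\tag{A1}$$

*The Gaussian vector.* Row scaling changes neither $v_j/v_n$ nor $p_{ik}$, so assume for this step that $a_{in}=1$. Let $Z$ be the upper left $m\times m$ block of $X$, and put $z_j=v_j/v_n$. The vector $Zz=-(X_{in})_{i\le m}$ is standard Gaussian and independent of $Z$. Thus $z$ has density

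$$\pi^{-m}\,\mathbb E\big[|\det Z|^2e^{-\|Zz\|^2}\big].$$

Expanding one determinant gives

$$|\det Z|^2=\sum_\iota\det\big(Z_{\iota(j)j}\overline{Z_{\iota(j)k}}\big)_{j,k\le m}.$$

For fixed $z$ and $t_j=\log|z_j|^2$, a Gaussian integral gives

$$z_j\bar z_k\,\mathbb E\big[Z_{ij}\overline{Z_{ik}}\,e^{-|(Zz)_i|^2}\big]=p_{ij}(\mathbf1_{j=k}-p_{ik}).$$

The rows of $Z$ are independent, and $\pi^{-m}dz$ becomes $\prod_j|z_j|^2\,dt$ after integration over the phases. Hence the density of $t$ is

$$\sum_\iota\Big(\prod_jp_{\iota(j)j}\Big)\det\big(\mathbf1_{j=k}-p_{\iota(j)k}\big)_{j,k\le m}.$$

Since $\sum_{k\le n}p_{ik}=1$, the directed matrix-tree theorem identifies the determinant with $\sum_\kappa\prod_jp_{\iota(j)\kappa(j)}$. This proves (A1) for the Gaussian vector. In particular, $\int f=1$.

*The assignment vector.* Put $r_i=\max_k(w_{ik}+t_k)$ for $i\le m$. Call $(\iota,\kappa,t)$ a *certificate* if, for each $j\le m$, the maximum $r_{\iota(j)}$ is attained at both $j$ and $\kappa(j)$. For a certificate,

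$$W_j=\sum_{i\le m}r_i-\sum_{k\ne j}t_k\qquad(1\le j\le n).\tag{A2}$$

Indeed, the right side bounds every assignment that omits column $j$. For $j=n$, it is attained by $\iota$. For $j<n$, it is attained by moving row $\iota(k)$ from column $k$ to column $\kappa(k)$ along the path from $j$ to $n$.

Thus $t_j=W_j-W_n$, and $\iota$ is the almost surely unique optimizer for $W_n$. For fixed $(\iota,\kappa)$, the equations

$$t_j=t_{\kappa(j)}+w_{\iota(j)\kappa(j)}-w_{\iota(j)j}\tag{A3}$$

determine $t$. A second choice of $\kappa$ would force a weight absent from (A3) to equal a function of those present. This has probability zero, so almost surely there is at most one certificate.

Use (A3) to replace the variables $w_{\iota(j)j}$ by $t_j$. The Jacobian has modulus one. For fixed $t$, the distribution function of $w_{ik}+t_k$ at $r$ is $\exp(-a_{ik}e^{t_k}e^{-r})$. The density of a certificate therefore factors over the rows, and row $i=\iota(j)$ contributes

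$$\int_{\mathbb R}a_{ij}e^{t_j}\,a_{i\kappa(j)}e^{t_{\kappa(j)}}\,e^{-2r}\exp(-\sigma_ie^{-r})\,dr=p_{ij}\,p_{i\kappa(j)}.\tag{A4}$$

The resulting products are the terms of (A1). Their total mass is one, so a certificate exists almost surely and $(W_j-W_n)_{j<n}$ has density $f$.

*The expectations.* Since $W=\max_j(w_{nj}+W_j)$, relations (2) and (4) give

$$\mathbb EW=\mathbb EW_n+\mathbb E\log\sigma_n+\gamma,\qquad F(A)=\mathbb E\log|\det Z|^2+\mathbb E\log\sigma_n-\gamma.\tag{A5}$$

For $n=1$, we have $\mathbb EW=\log a_{11}+\gamma$ and $F=\log a_{11}-\gamma$. Induction now proves (5).

By (A4), conditionally on the certificate, $\sigma_ie^{-r_i}$ has the gamma distribution of shape two. Hence $\mathbb Er_i=\mathbb E\log\sigma_i+\gamma-1$. Inserting this into (A2) with $j=n$, and using (A5) and (5), proves (6). □

## Appendix B. Proof of Lemma 2

Let $\mathcal P$ be the class of convex functions $\varphi:\mathbb R^n\to\mathbb R$ such that $\varphi(\rho+c\mathbf1)=\varphi(\rho)+c$ and $\varphi(\rho)-\max_i\rho_i$ is bounded. We first verify the properties that we need of the mixed integral of [13].

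**Proposition B1.** *There is a symmetric real function $\langle\varphi_1,\dots,\varphi_n\rangle$ on $\mathcal P^n$ with the following properties.*

*(a) For fixed $\varphi_2,\dots,\varphi_n$, there is a probability measure $\mu$ such that, for all $\varphi,\varphi'\in\mathcal P$,*

$$\langle\varphi,\varphi_2,\dots,\varphi_n\rangle-\langle\varphi',\varphi_2,\dots,\varphi_n\rangle=\int(\varphi-\varphi')\,d\mu.$$

*(b) Replacing every $\varphi_j(\rho)$ by $\varphi_j(\rho+b)$ adds $\sum_ib_i$ to its value.*

*(c) If $\varphi_j(\rho)=\max_i(w_{ij}+\rho_i)$ for real numbers $w_{ij}$, its value is $\max_\pi\sum_iw_{i\pi(i)}$.*

**Proof.** Identify the probability simplex $\Delta$ with a subset of $\mathbb R^{n-1}$ by dropping the last coordinate. Its volume is $1/(n-1)!$. For $M\ge\sup|\varphi-\max|$, define the convex body

$$K_\varphi=\{(p,h):p\in\Delta,\ -M\le h\le\theta_\varphi(p)\},\qquad\theta_\varphi(p)=\inf_\rho(\varphi(\rho)-p\cdot\rho).$$

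With $\rho_n=0$, its support function at $(\rho,\lambda)$ is $\lambda\varphi(\rho/\lambda)$ for $\lambda>0$ and $\max_i\rho_i-M\lambda$ for $\lambda\le0$. Using a common $M$, put

$$\langle\varphi_1,\dots,\varphi_n\rangle=\operatorname{MV}(K_{\varphi_1},\dots,K_{\varphi_n})-nM,$$

where $\operatorname{MV}(K_1,\dots,K_n)$ is the coefficient of $x_1\cdots x_n$ in $\operatorname{vol}(\sum_jx_jK_j)$.

We use two standard facts about mixed volumes ([22], Chapter 5). First, $\operatorname{MV}$ is the integral of the support function of $K_1$ against a nonnegative measure determined by the other bodies. Second, adding a vertical segment of length $c$ to $K_1$ adds $c$ times the $(n-1)$-dimensional $\operatorname{MV}$ of the projections of the other bodies. All projections here equal $\Delta$, so that factor is one.

The second fact shows that the definition does not depend on $M$. The first gives the formula in (a), since only directions with $\lambda>0$ depend on $\varphi$. Taking $\varphi=\varphi'+c$ shows that $\mu$ has mass one. Enlarging $M$ changes the mixed area measure only at $\lambda=0$, so one measure $\mu$ serves for all $\varphi,\varphi'$.

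For (b), put $L=\sum_jx_j$. Translation by $b$ adds $b\cdot p$ to the upper boundary of $\sum_jx_jK_{\varphi_j}$ over $L\Delta$. The volume changes by $L^n\sum_ib_i/n!$, whose coefficient of $x_1\cdots x_n$ is $\sum_ib_i$.

For (c), use linear programming duality for the assignment problem, together with (a), (b) and symmetry. We may then assume that $w_{jj}=0$ and $-M\le w_{ij}\le0$, and must show that the value is zero. By the monotonicity in (a), it suffices to check the two extreme cases.

If all $w_{ij}=0$, the bodies are equal prisms and $\operatorname{MV}=nM$. If all off-diagonal weights equal $-M$, a vertical translation gives $K_j=\{p\in\Delta,\ 0\le h\le Mp_j\}$. Then

$$\sum_jx_jK_j=\Big\{p\in L\Delta,\ 0\le h\le M\sum_j\min(p_j,x_j)\Big\}.$$

The set $\{p\in L\Delta:p_j>y\}$ has volume $(L-y)^{n-1}/(n-1)!$. The body above therefore has volume $M\sum_j[L^n-(L-x_j)^n]/n!$, and again $\operatorname{MV}=nM$. □

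By (a), the bracket is monotone and is Lipschitz in each argument for the supremum norm. By Fubini's theorem, it commutes with expectation when its arguments are independent and their supremum distances from $\max$ are integrable.

We now prove the lemma. To column $j$, attach the functions

$$\varphi_j(\rho)=\max\Big(\max_{i<n}(w_{ij}+\rho_i),\ s_j+\rho_n\Big),\qquad\chi_{j,x}(\rho)=\max\Big(\log\sum_{i<n}a_{ij}e^{\rho_i},\ x+\rho_n\Big).$$

They belong to $\mathcal P$, and the $\varphi_j$ are independent. By (2),

$$\mathbb E\varphi_j(\rho)=\mathbb E\max\Big(\log\sum_{i<n}a_{ij}e^{\rho_i}-\log T_j,\ s_j+\rho_n\Big)=\gamma+\mathbb E\chi_{j,\,s_j+\log T_j}(\rho).$$

By (c), $\Phi(s)=\mathbb E\langle\varphi_1,\dots,\varphi_n\rangle$. Hence (14) holds with

$$H(s)=n\gamma+\langle\chi_{1,s_1},\dots,\chi_{n,s_n}\rangle.$$

This function is nondecreasing by (a). Adding $c$ to every $s_j$ amounts to translating $\rho_n$ by $c$, so (b) gives $H(s+c\mathbf1)=H(s)+c$.

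Let $h_j$ be the decreasing limit of $H(s)$ when $s_j=0$ and all other coordinates tend to $-\infty$. The two properties of $H$ give $H(s)\ge s_j+h_j$ for every $s$. Taking the same limit in (14), by monotone convergence, gives $\mathbb EW_j=h_j-\gamma$. This proves (15). □

## Appendix C. The Equality Case in Theorem 2

Suppose that $A$ is positive and attains the lower bound. Whichever row is placed last, both inequalities in (17) are equalities. The corresponding vector $\delta$ thus minimizes the objective defining $\Lambda_-$. By strict convexity, the minimizer is unique up to a scalar factor. Scale the columns so that it is $\mathbf1$, and scale the rows so that $g_-(a_i)=0$.

Equality in (16) for one positive $\alpha$ forces equality in (15) everywhere. Indeed, both sides of (15) are continuous, and they were averaged against a positive density. Hence (16) is an equality for every positive $\alpha$. By (4) and Lemma 1, replacing any one row of $A$ by $\alpha$ changes $F$ to $F(A)+g_-(\alpha)$.

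Let $A'$ be obtained by replacing row 2 with row 1, and let $A''$ be obtained by replacing row 1 with row 2. We have shown that

$$F(A')=F(A'')=F(A).\tag{C1}$$

For independent centered circularly symmetric Gaussian vectors $x_1,x_2\in\mathbb C^2$ with positive definite covariances $S_1,S_2$,

$$\mathbb E\log|\det(x_1,x_2)|^2=\tfrac12\log\det(S_1S_2)+\tau\coth\tau-2\gamma,\tag{C2}$$

where $e^{2\tau}$ is the ratio of the eigenvalues of $S_1^{-1}S_2$, and $\tau\coth\tau=1$ at $\tau=0$. To see this, diagonalize the covariances simultaneously and use (4) with

$$g_-(b,b')=\frac{b\log b-b'\log b'}{b-b'}-\gamma.$$

Condition on rows $3,\dots,n$ of $X$, and apply (C2) to the restrictions of the first two rows to the common kernel $V$ of those rows. The determinant terms cancel, leaving

$$2F(A)-F(A')-F(A'')=2\,\mathbb E[\tau\coth\tau-1].$$

Since $\tau\coth\tau>1$ for $\tau\ne0$, relation (C1) gives $\tau=0$ almost surely. The law of $V$ has full support among complex planes, and $|\tau|$ is continuous in $V$. Thus $\tau=0$ on every coordinate plane, so $a_1$ and $a_2$ are proportional. The same argument applies to every pair of rows, and $A$ has rank one. □
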